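# The Exact Pool Size for Discovering a Ball-Shaped Rare Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A rare class can be discovered with few labels only if the unlabeled pool is large enough to reveal it. This paper determines how large, in the model of He and Carbonell. The rare class has prior $p$ and is uniform on a ball of volume $V$ in $\mathbb R^d$, and the unknown majority density is at most $cp/V$. We let $p,c\to0$, with $d$ arbitrary, and give an explicit threshold $k^*$ for the expected number of rare examples in the pool. If $k^*\to\infty$, a constant number of labels suffices just above the threshold. If also $k^*\le p^{-1/3}$ and $\log k^*=o(\log\frac1{cp})$, then just below it every learner needs a power of $1/p$ labels, and we find the exponent. If in addition $c$ is polynomially small in $p$, random sampling is optimal there up to a constant factor. In high dimensions, this gives the exact extent to which the smoothness condition in the analysis of ALICE can be relaxed.

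## 1 Introduction

Before a rare class can be learned, one of its members must be found. If its prior is $p$, random sampling takes about $1/p$ labels. An active learner can do better by looking for a concentration of unlabeled examples. However, a large pool also contains concentrations that arise by chance, and the learner must tell the two kinds apart.

Early methods (Pelleg & Moore 2004; Fine & Mansour 2006) work best when the classes are nearly separable. The nearest-neighbor methods of (He & Carbonell 2007; 2008), including ALICE, allow the classes to overlap. Their guarantee requires a normalized Lipschitz constant below $4^{-d}p^2$ and more than $2^{12d}p^{-8}$ examples, and it comes with no lower bound. Minimum volume sets (Scott & Nowak 2006) avoid an exponential pool, but their VC analysis needs at least of order $d$ rare examples. Their computation is studied in (Gao *et al.* 2025).

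Sharper results exist when the background is known. They cover clusters on a line or a circle (Rivera & Walther 2013; Ameen & Hajek 2026) and planted submatrices with independent noise (Hajek, Wu, & Xu 2017; Niles-Weed & Zadik 2020). The work closest to ours is (Arias-Castro, Bubeck, & Lugosi 2015), which gives near-optimal tests for a correlated subset of Gaussian vectors. The rate of its scan test has the same form as the last row of our Table 1.

In this paper, we obtain the threshold with its exact constant, against the worst-case majority, for fixed and growing dimension alike. Our lower bound excludes finding even one rare example in a long list of queries. The threshold can be far below $d$, out of reach of the VC analysis. As a consequence, if $np\to\infty$, $np\le p^{-1/4}$ and $d\gg np\log(1/p)$, then for a pool of size $n$ the factor $4^{-d}p^2$ can be replaced by
$$\exp\Big(-(1+\epsilon)\sqrt{d\log(1/p)/(np)}\Big).$$
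With $1-\epsilon$ in place of $1+\epsilon$, no learner beats random sampling by more than a constant factor.

Section 2 presents the method, the theorem and its proof. Section 3 evaluates the threshold and compares it with the guarantee for ALICE. Section 4 concludes.

## 2 The Limits of Class Exploration

### 2.1 Notation

The pool consists of $n$ independent examples $X_1,\dots,X_n\in\mathbb R^d$. Each is rare with probability $p$, and otherwise has the majority density $f$. Write $k=np$. A learner sees the pool and queries labels, adaptively and possibly at random. It succeeds when it queries a rare example.

Let $B(b,r)$ be the closed ball with center $b$ and radius $r$, and let $V(r)$ be its volume. Let $\operatorname{rad}(S)$ be the radius of the smallest ball containing $S$. Logarithms are natural.

### 2.2 Method

Algorithm 1 ranks groups of $K$ examples by how tightly their subgroups of size $j$ are packed. Unlike ALICE, it does not center its balls at examples.

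> **Algorithm 1** Tight Group Search
>
> **Require:** the pool, integers $j\le K$
>
> 1. Give each set $U$ of $K$ examples the score $\max\{\operatorname{rad}(S):S\subseteq U,\ |S|=j\}$.
> 2. Visit the sets in increasing order of score.
> 3. In each set, query the unlabeled members in uniformly random order. Stop at the first rare label.

Intuitively, the method works as soon as the rare examples form a tighter group than the majority forms by chance. We will show that no method works earlier.

### 2.3 Justification

**Assumptions**

1. The rare class is uniform on an unknown ball $B(b,r)$.
2. The unknown majority density satisfies $f\le cp/V(r)$.

These are Assumption 1 and the upper bound in Assumption 2 of (He & Carbonell 2008), with the majority prior absorbed into $c$. Let $\operatorname{Succ}(q)$ be the supremum, over learners that know $d,p,c$ and make at most $q$ queries, of the worst-case success probability. Define
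$$\ell=\log\tfrac1p,\quad h=\log\tfrac1c,\quad \gamma=\ell+h,\quad \eta=e^{2\gamma/d}-1,\quad \Phi(x)=\tfrac d2\log(1+\eta x).$$
The **threshold** $k^*$ is the positive solution of
$$\Phi(k^*)=hk^*.$$
It is unique and exceeds 1, because $\Phi(x)/x$ decreases strictly to 0 and $\Phi(1)=\gamma>h$. Note that $d\eta/2\ge\gamma$.

**Theorem.** Consider any sequence of parameters with $p\to0$, $c\to0$, $k^*\to\infty$ and $np/k^*\to t\in(0,\infty)$.

1. If $t>1$, then $\operatorname{Succ}(q)\ge1-t^{-q}-o(1)$ for every fixed $q$.
2. Suppose $t<1$, $k^*\le p^{-1/3}$ and $\log k^*=o(\gamma)$. Put $\Lambda=\min\{\ell,(1-t)hk^*\}$, which is at least $(1-t)\ell$. For every fixed $\epsilon>0$,
$$\operatorname{Succ}(e^{(1-\epsilon)\Lambda})\to0,\qquad \operatorname{Succ}(e^{(1+\epsilon)\Lambda})\to1.$$
3. Under the conditions of part 2, suppose also that $c\le p^a$ for a constant $a>0$. Then $\operatorname{Succ}(q)\le pq+o(1)$, uniformly in $q$.

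The impossibility statements hold even if the learner is told $f$ and $r$, and $f$ has Lipschitz constant at most $d\,cp/(rV(r))$.

**Proof.** Algorithm 1 is scale invariant, so we take $r=1$ and normalize volume so that $V(1)=1$. Assumption 2 becomes $f\le e^{-\gamma}$. The ball of volume $e^\gamma$ has radius $\kappa=\sqrt{1+\eta}$. By passing to subsequences, it suffices to treat two cases:

- **Case I:** $h\ge a\ell$ for a constant $a>0$.
- **Case II:** $h=o(\ell)$.

We use four known facts.

**(F1)** If $z$ is rotation invariant and $|z|\le1$, then $Ee^{\langle\xi,z\rangle}\le e^{|\xi|^2/(2d)}$. Hence $\Pr[\langle z,v\rangle\ge x]\le e^{-dx^2/2}$ for unit $v$ and $x\ge0$. For $j$ independent such vectors, averaging over a Gaussian $\xi$ gives
$$E\exp\Big(\frac{\theta d}{2j}\Big|\sum z_i\Big|^2\Big)\le(1-\theta)^{-d/2},\qquad 0\le\theta<1.$$

**(F2)** The Gram matrix $C$ of $K\le D$ independent uniform unit vectors in $\mathbb R^D$ satisfies $\|C-I\|\le C_0\sqrt{K/D}$ with probability at least $1-2e^{-K}$. Here $C_0$ is an absolute constant (Vershynin 2012, Theorem 5.58).

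**(F3)** For $j\le D$ such vectors, the entries of $C$ above the diagonal have density $c_{j,D}(\det C)^{(D-j-1)/2}$, where
$$c_{j,D}=\pi^{-j(j-1)/4}\prod_{i=0}^{j-1}\frac{\Gamma(D/2)}{\Gamma((D-i)/2)}$$
(Muirhead 1982, Section 5.1). By log-convexity of $\Gamma$, $c_{j,D}$ is nondecreasing in $D$.

**(F4)** Among densities bounded by $e^{-\gamma}$, the uniform density on $B(0,\kappa)$ maximizes $\Pr[\operatorname{vol}\bigcap_{i\le j}B(Y_i,R)>x]$ for i.i.d. $Y_i$ and all $R,x>0$ (Paouris & Pivovarov 2017, Theorem 1.1, rescaled). Letting $x\downarrow0$ and then $R\downarrow\rho$ shows that it also maximizes $\Pr[\operatorname{rad}(Y_1,\dots,Y_j)\le\rho]$.

We first record how the threshold behaves. Let
$$\psi(u)=1-\frac{\log(1+u)}u,\qquad J(x)=\frac{d\eta x}2-\Phi(x)=\frac{d\eta x}{2}\psi(\eta x).$$
The function $\psi$ increases strictly from 0 to 1, and $\psi(u)\sim u/2$ as $u\to0$.

**Lemma 1.** In Case I:

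(a) We have $\eta\sim2\gamma/d\to0$, $\psi(\eta k^*)\sim\ell/\gamma$, $\eta k^*=O(1)$ and $k^*\gamma^2/d=O(\ell)$.

(b) For fixed $\theta>1$, $J(x)/(x\ell)\ge1+\Omega(1)$ on $x\ge\theta k^*$. For fixed $\theta<1$, $J(x)/(x\ell)\le\min\{1-\Omega(1),C_1\theta\}$ on $x\le\theta k^*$, with $C_1$ independent of $\theta$.

In Case II:

(c) We have $d=o(hk^*)$ and $hk^*\sim\frac d2\log(d\eta/h)$. Moreover, $\Phi(x)\sim hk^*$ whenever $x\asymp k^*$.

(d) If $\log k^*=o(\gamma)$, then $j\log(ek^*/j)+\log k^*=o(\Phi(j))$, uniformly in $1\le j\le k^*$.

**Proof.** We use the inequality $\Phi(yx)\le\Phi(x)+\frac d2\log y$, valid for $y\ge1$.

(a) Since $hk^*\le\gamma+\frac d2\log k^*$, $\gamma=O(h)$ and $k^*\to\infty$, we get $\gamma/d\to0$. Thus $\eta\sim2\gamma/d\to0$ and $\psi(\eta)=o(\psi(\eta k^*))$. Now
$$\tfrac{d\eta}2\big(\psi(\eta k^*)-\psi(\eta)\big)=\Phi(1)-\Phi(k^*)/k^*=\ell .$$
So $\psi(\eta k^*)\sim\ell/\gamma\le1/(1+a)$. Hence $\eta k^*$ is bounded and of order $\ell/\gamma$.

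(b) By (a), $J(x)/(x\ell)\sim\psi(\eta x)/\psi(\eta k^*)$, uniformly in $x$. The ratio $\psi(\theta u)/\psi(u)$ is continuous in $u$, tends to $\theta$ at 0, and lies strictly on the same side of 1 as $\theta$. It is also $O(\theta)$ for bounded $u$. Since $\eta k^*$ is bounded, (b) follows.

(c) For $u=\eta k^*$ we have $u/\log(1+u)=d\eta/(2h)\ge\gamma/h\to\infty$. Thus $u\to\infty$ and $\log(1+u)\sim\log(d\eta/h)$, which gives the first two claims. For $x\asymp k^*$, we have $\Phi(x)=hk^*+O(d)$.

(d) First, $\log k^*=o(\gamma)$ and $\gamma\le\Phi(j)$. If $\eta j\le1$, then $\Phi(j)\ge\gamma j/2$, which suffices. Otherwise $\Phi(j)\ge\frac d2\log2$, so with $y=k^*/j$ we get $hjy=\Phi(k^*)\le\Phi(j)(1+\log_2y)$. Therefore $j\log(ey)=O(\Phi(j)/h)$, and $h\to\infty$. ■

#### The learner

**Lemma 2.** Let $R$ be the enclosing radius of $j$ independent majority examples. For all $j\ge1$ and $\delta\ge0$,
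$$\Pr[R\le1]\le\exp\big(\Phi(j)-j\gamma+2j+3d\big),\tag{1}$$
$$\Pr[jR^2\le j-1+\delta]\le\exp\big(-J(j)+\tfrac{d\eta j}2(\eta+\delta)+\eta j^2\big).\tag{2}$$

**Proof.** By (F4), we may take the examples $Y_i$ to be uniform on $B(0,\kappa)$.

For (1), suppose all $Y_i$ lie in $B(b,1)$. For $\theta\in[0,1]$,
$$|Y_i-\theta b|^2=(1-\theta)|Y_i|^2+\theta|Y_i-b|^2-\theta(1-\theta)|b|^2\le1+(1-\theta)(\eta-\theta|b|^2).$$
If $|b|^2>\eta$, we replace $b$ by $\theta b$ with $\theta=\eta/|b|^2$. So we may assume $|b|^2\le\eta$.

We now average over nearby centers, as in PAC-Bayesian arguments. Let $\varphi(x)=\exp(-d(|x|^2-1)_+)$. Then
$$\int\varphi=\int_0^\infty e^{-w}(1+w/d)^{d/2}\,dw\le2.$$
Let $\xi$ be uniform on $B(0,\sigma)$ with $\sigma=j^{-1/2}$. We have $E_\xi(|Y_i-b-\xi|^2-1)_+\le\sigma^2+2\sigma/\sqrt d$. By Jensen's inequality,
$$E_\xi\prod_i\varphi(Y_i-b-\xi)\ge e^{-d-2\sqrt{jd}}\ge e^{-2d-j}.$$
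Consequently,
$$\mathbf 1\{R\le1\}\le e^{2d+j}\sigma^{-d}\int_{B(0,\sqrt\eta+\sigma)}\prod_i\varphi(Y_i-x)\,dx .$$
The expectation of the right side is at most $e^{2d+j}(1+\sqrt{\eta j})^d(2e^{-\gamma})^j$. Since $(1+\sqrt{\eta j})^2\le2(1+\eta j)$, this proves (1).

For (2), use $jR^2\ge\sum|Y_i|^2-|\sum Y_i|^2/j$. Put $w=\eta j$, $\theta=w/(1+w)$ and $\lambda=\theta d/(2\kappa^2)$. Conditionally on the norms $|Y_i|$, (F1) gives
$$E\exp\Big(\lambda\Big|\sum Y_i\Big|^2/j\Big)\le(1+w)^{d/2}.$$
Also $|Y_i|^2=\kappa^2e^{-2E_i/d}\ge\kappa^2(1-2E_i/d)$, where $E_i$ is standard exponential. Hence $Ee^{-\lambda|Y_i|^2}\le e^{-\lambda\kappa^2}(1+w)$. By Markov's inequality, the logarithm of the probability in (2) is at most
$$\lambda(j-1+\delta-j\kappa^2)+(j+\tfrac d2)\log(1+w)=-\frac{dw}{2\kappa^2}+\lambda\delta+\Phi(j)+j\log(1+w).$$
Now use $\kappa^{-2}\ge1-\eta$, $\lambda\le dw/2$ and $\log(1+w)\le w$. ■

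To prove part 1, fix $t'\in(1,t)$. Run Algorithm 1 with $K=\lfloor k-k^{2/3}\rfloor$ and $j=\lceil t'k^*\rceil$. With probability $1-o(1)$, the pool contains at least $K$ rare examples. Let $U$ consist of the first $K$. We claim that, with probability $1-o(1)$, every set of $j$ majority examples has radius larger than the score of $U$. There are at most $\binom nj\le e^{j\ell+O(j)}$ sets to consider.

In Case II, the score of $U$ is at most 1. By (1) and Lemma 1(c), the expected number of majority $j$-sets of radius at most 1 is at most
$$\exp\big(\Phi(j)-jh+O(j+d)\big)=\exp\big((1-j/k^*+o(1))hk^*\big).\tag{3}$$
This tends to 0.

In Case I, write the members of $U$ as $b+z_i$, and put $\delta=C_0\sqrt{K/d}$. By Lemma 1(a), $\gamma\delta=O(\sqrt\ell)$, so $\delta\to0$. Apply (F2) to the directions of the $z_i$. The center of the smallest ball enclosing a $j$-set $S\subseteq U$ is a convex combination of points of $S$ on its boundary. With the weights $w_i$ of this combination,
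$$\operatorname{rad}(S)^2=\sum w_i|z_i|^2-\Big|\sum w_iz_i\Big|^2\le\sum|z_i|^2\big(w_i-(1-\delta)w_i^2\big)\le1-\frac{1-\delta}j .$$
By Lemma 1(a), the error terms in (2) are $j\cdot O(\ell/k^*+\sqrt\ell+1)=o(j\ell)$. So the expected number of majority $j$-sets this tight is at most $\exp(j\ell-J(j)+o(j\ell))$. This tends to 0 by Lemma 1(b), and the claim follows.

The first set visited therefore has fewer than $j$ majority members. Its first $q$ queries all fail with probability at most $(j/K)^q\to(t'/t)^q$. Letting $t'\downarrow1$ proves part 1.

Next we prove the positive statement in part 2. Random sampling succeeds within $e^{(1+\epsilon)\ell}$ queries with probability $1-o(1)$. This settles Case I, where eventually $\Lambda=\ell$. In Case II, we may also run Algorithm 1 with $j=K=\lfloor k-k^{2/3}\rfloor$. If the pool has $K$ rare examples, it stops within $K(N+1)$ queries, where $N$ counts the majority $K$-sets of radius at most 1. By (3), $EN\le\exp((1-t+o(1))hk^*)$. Since $\log K=o(\gamma)=o(hk^*)$, Markov's inequality shows that the better of the two methods suffices.

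#### The lower bound

From now on, assume the conditions of part 2 and put $K=\lceil k+k^{2/3}\rceil$, so that $K\sim tk^*$. We fix $f$ and draw the center $b$ at random. It suffices to bound the success probability averaged over $b$.

The next lemma is a truncated second moment argument, in the spirit of (Butucea & Ingster 2013). We apply it separately to each example that might be queried.

**Lemma 3.** Call a set of rare examples *typical* if it has a given symmetric property, which may involve $b$. Suppose that for each $j\le K$, the law of $j$ rare examples, restricted to the event that they form a typical set and averaged over $b$, is at most $M_jf^{\otimes j}$. Let $\mathcal G$ be the event that the pool has at most $K$ rare examples and every nonempty set of them is typical. Then a learner with $q$ queries succeeds with probability at most
$$\Pr[\mathcal G^c]+M_1pq+\sqrt{q\Sigma},\qquad\text{where}\quad \Sigma=\sum_{j=2}^K\frac{M_j(kp)^j}{(j-1)!}.\tag{4}$$

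**Proof.** Fix the learner's random seed. Let $A$ be the set of indices it queries if every answer is "majority". Then $A$ depends only on the unlabeled pool, and $|A|\le q$. The learner succeeds exactly when $A$ meets the set $T$ of rare indices.

Let $Q=f^{\otimes n}$. For nonempty $U$, let $Z_U$ be the density of $\Pr[X\in\cdot\,,\mathcal G\mid T=U]$ with respect to $Q$. It depends only on $X_U$, and it vanishes if $|U|>K$. For nonempty $S\subseteq U$, the hypothesis gives $E_Q[Z_U\mid X_S]\le M_{|S|}$. Under $Q$, the variables $Z_U$ and $Z_{U'}$ are independent given $X_{U\cap U'}$. Since $E_QZ_{U'}\le1$, it follows that
$$E_Q[Z_UZ_{U'}]\le M_{|U\cap U'|}\qquad\text{whenever }U\cap U'\ne\emptyset.$$

Put
$$W_i=\sum_{U\ni i}\Pr[T=U\mid i\in T]\,Z_U,\qquad \overline W_i=E_Q[W_i\mid X_i]\le M_1.$$
Expand $E_QW_i^2-E_Q\overline W_i^2$ over pairs $U,U'$. Pairs with $U\cap U'=\{i\}$ cancel exactly. Under the weights of the expansion, $|U\cap U'|-1$ is binomial with parameters $n-1$ and $p^2$. Therefore
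$$E_Q(W_i-\overline W_i)^2\le\sum_{j=2}^K\frac{M_j(kp)^{j-1}}{(j-1)!}=\frac{\Sigma}{np^2}.$$
Finally, by the Cauchy–Schwarz inequality,
$$\Pr[A\cap T\neq\emptyset,\ \mathcal G]\le p\sum_iE_Q[\mathbf 1\{i\in A\}W_i]\le pqM_1+p\sqrt{q\cdot n\cdot\frac{\Sigma}{np^2}}.\qquad■$$

To make the majority smooth, put $\mu=e^{-\gamma}/(2h)$.

**Lemma 4.** Let $g\ge0$ be radial, nonincreasing, and equal to $\mu$ on $B(0,1)$, with $\int g\to1$. Then there is a density $f$ with $(1-o(1))g\le f\le e^{-\gamma}$ and Lipschitz constant at most $de^{-\gamma}$.

**Proof.** As a function of the radius $\rho$, define
$$\tilde g(\rho)=hd\int_{\rho e^{-1/(hd)}}^{\rho}g(w)\,\frac{dw}w .$$
This is an average of dilates of $g$, so $g\le\tilde g\le\mu$ and $\int_{\mathbb R^d}\tilde g\le e^{1/h}\int_{\mathbb R^d} g$. Its derivative vanishes for $\rho<1$. For $\rho\ge1$, the derivative is at most $hd\mu=de^{-\gamma}/2$ in absolute value. Normalizing $\tilde g$ gives $f$. ■

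In Case I, we take the majority to be essentially the average of the rare class over all rotations. A single example then carries almost no information about its label.

**Lemma 5.** In Case I, there is an instance of Lemma 3, with $f$ given by Lemma 4, for which $\Pr[\mathcal G]\to1$, $M_1=1+o(1)$, and $\log M_j\le J(j)+o(j\ell)$ uniformly in $j\le K$.

**Proof.** Choose $\tau\to0$ so slowly that $\tau\ge\eta$, $\tau\gamma\ge\log(2h)$ and $\tau^2\gamma\ge2\log k^*$. Let $b=sv$, where $v$ is a uniform unit vector and $s^2=(1+10\tau)\eta$.

Write the rare examples as $x_i=b+z_i$. Let $z_i^\perp$ be the component of $z_i$ orthogonal to $v$, and let $\omega_i=z_i^\perp/|z_i^\perp|$. Put $\delta=C_0\sqrt{K/(d-1)}$, so that again $\gamma\delta=O(\sqrt\ell)$. A set is typical if the Gram matrix $C$ of its $\omega_i$ satisfies $\|C-I\|\le\delta$ and each member satisfies
$$|\langle z_i,v\rangle|\le\tau s,\qquad |z_i|^2\ge1-\tau s^2.\tag{5}$$
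By (F1), condition (5) fails with probability at most $2e^{-\tau^2\gamma}+e^{-\tau\gamma}\le3(k^*)^{-2}$. The bound in (F2) passes to principal submatrices, so $\Pr[\mathcal G]\to1$.

*The majority.* Averaged over $v$, a rare example has the density
$$f_0(x)=\Pr[v_1\ge\nu(|x|)],\qquad \nu(\rho)=\frac{\rho^2+s^2-1}{2s\rho}.$$
This density is radial, and it is nonincreasing because $s<1$. Under (5), we have $1+(1-3\tau)s^2\le|x_i|^2\le1+3\tau$. Thus $\nu(|x_i|)>0$ and
$$\tfrac d2\nu(|x_i|)^2\ge\tfrac d2(1-6\tau)s^2\ge(1+\tau)\gamma.$$
By (F1), $f_0(x_i)\le\mu$. Now set
$$g=\max\{\min(f_0,\mu),\ \mu\mathbf 1_{B(0,1)},\ p3^{-d}\mathbf 1_{B(0,3)}\}.$$
The third term is at most $\mu$ because $\gamma=o(d)$. It is needed only in Section 3.2. Since (5) holds with probability $1-o(1)$, we have $\int g\to1$. Lemma 4 gives $f$, and $f(x_i)\ge(1-o(1))f_0(x_i)$ under (5). In particular, $M_1=1+o(1)$.

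*The likelihood ratio.* The norms of $j$ rare examples have the same joint law as under $f_0^{\otimes j}$. So it remains to compare their directions with independent uniform directions.

Condition on the scalars $\langle z_i,v\rangle$ and $|z_i^\perp|$, which determine the norms, and suppose they satisfy (5). The directions are
$$\frac{y_iv+\omega_i}{\sqrt{1+y_i^2}},\qquad y_i=\frac{s+\langle z_i,v\rangle}{|z_i^\perp|}.$$
By (5), $Y=\sum y_i^2\le(1+o(1))\eta j=O(1)$.

The law of the directions, restricted to $\|C-I\|\le\delta$, is invariant under the orthogonal group. Its density relative to uniform directions is therefore the ratio of the densities of the Gram matrices. The Gram matrix of the directions is
$$H=D(C+yy^\top)D,\qquad D=\operatorname{diag}\big((1+y_i^2)^{-1/2}\big).$$
The map $C\mapsto H$ has Jacobian $(\det D)^{j-1}$ on the entries above the diagonal. Also $\det H=(\det D)^2\det C\,(1+y^\top C^{-1}y)$. Applying (F3) in dimensions $d-1$ and $d$, the ratio equals
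$$\frac{c_{j,d-1}}{c_{j,d}}\,(\det C)^{-1/2}\,(1+y^\top C^{-1}y)^{-(d-j-1)/2}\prod_i(1+y_i^2)^{(d-2)/2}.$$
The first factor is at most 1. On the typical event, $\det C\ge2^{-j}$ and $y^\top C^{-1}y\ge(1-\delta)Y$. Since $\log(1+(1-\delta)Y)\ge\log(1+Y)-\delta Y$, the logarithm of the ratio is at most
$$\tfrac d2\big(Y-\log(1+Y)\big)+\tfrac d2\delta Y+j(1+Y).$$
The function $u-\log(1+u)$ increases, and its quotient by $u^2$ decreases. So the first term is at most $(1+o(1))J(j)=J(j)+o(j\ell)$. The second term is $O(j\gamma\delta)=O(j\sqrt\ell)$, and the third is $O(j)$. Averaging over the scalars and replacing $f_0$ by $f$ adds only $o(j)$. ■

We now bound $\Sigma$ in Case I. By Lemma 1(b), there is a constant $\theta>0$ such that $J(j)\le j\ell/20$ for $j\le\theta k^*$. Since $k\le p^{-1/3}$, the $j$-th term of $\Sigma$ in this range is at most $p^{0.6j}$. These terms sum to $O(p^{1.2})$.

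For $\theta k^*<j\le K$, we have $k^j/(j-1)!=e^{O(j)}$ and $J(j)\le(1-\Omega(1))j\ell$. These terms sum to $p^{\Omega(k^*)}$. Hence $\Sigma=o(p)$, and (4) is at most $pq+o(1)$ for $q\le1/p$. For larger $q$ the bound is trivial. This proves part 3, and also part 2 in Case I.

In Case II, $K$ may exceed $d$, so we use a volume argument instead.

**Lemma 6.** In Case II, there is an instance of Lemma 3, with $f$ given by Lemma 4, for which $\Pr[\mathcal G]\to1$ and $\log M_j\le j\gamma-(1-o(1))\Phi(j)$ uniformly in $j\le K$.

**Proof.** Apply Lemma 4 to the function equal to $\mu$ on the centered ball of volume $1/\mu$ and 0 elsewhere. Then $f\ge e^{-\gamma}/(3h)$ on $B(0,\kappa)$.

By Lemma 1(d), we can choose $\tau\to0$ with $\tau^2\Phi(j)\ge j\log(ek^*/j)+2\log k^*$ for all $j\le K$. Let $b$ be uniform on $B(0,s)$, where $s^2=\eta/(1+2\tau)$. A set of $j$ rare examples $x_i=b+z_i$ is typical if
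$$|\langle b,z_i\rangle|\le\tau s^2\ \text{ for all }i,\qquad j|\bar z|^2\le A_j:=1+\tau+\tau\log(1+\eta j).$$
Here a bar denotes the mean over the set.

By (F1), the first condition fails for a given example with probability at most $2e^{-\tau^2\gamma/2}\le2(k^*)^{-3/2}$. The second fails for a given set with probability at most
$$(1-\tau)^{-d/2}e^{-\tau dA_j/2}\le e^{-\tau^2\Phi(j)}.$$
There are at most $(ek^*/j)^j$ sets of size $j$, so a union bound gives $\Pr[\mathcal G]\to1$.

Every member of a typical set lies in $B(0,\kappa)$, because $|x_i|^2\le1+(1+2\tau)s^2$. A typical set also confines $b$ to a small ball. With $w=js^2/A_j$,
$$\Big|b-\frac{w\bar x}{1+w}\Big|^2=\frac{|b-w\bar z|^2}{(1+w)^2}\le\frac{s^2}{1+w}\Big(1+\frac{2\tau w}{1+w}\Big)\le s^2(1+w)^{-(1-2\tau)}.$$
Given $b$, the examples have joint density at most 1. So the restricted density at $(x_1,\dots,x_j)$ is at most the prior probability of this ball, which is at most $(1+w)^{-(1-2\tau)d/2}$.

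Since $A_j\le(1+\tau)(1+\eta j)^\tau$, we have
$$\log(1+w)\ge\Big(\frac1{(1+\tau)(1+2\tau)}-\tau\Big)\log(1+\eta j).$$
Dividing by $\prod f(x_i)$ gives
$$\log M_j\le j\gamma+j\log(3h)-(1-O(\tau))\Phi(j).$$
Finally, $j\log(3h)=o(\Phi(j))$, because $\Phi(j)\ge hj$ for $j\le k^*$. ■

By Lemma 6, $M_1p\le e^{-(1-o(1))\ell}$. By Lemmas 6 and 1(d), there is a sequence $\zeta\to0$ such that the $j$-th term of $\Sigma$ is at most $\exp(jh-(1-\zeta)\Phi(j))$.

This exponent is convex in $j$, so its maximum on $[1,K]$ occurs at an endpoint. At $j=1$ it equals $-(1-o(1))\ell$. At $j=K$ it equals $-(1-t-o(1))hk^*$, by Lemma 1(c). Since $\log K=o(\ell)$, we get $\Sigma\le e^{-(1-o(1))\Lambda}$. Thus (4) tends to 0 for $q\le e^{(1-\epsilon)\Lambda}$. This completes the proof of the theorem. ■

### 2.4 Implementational Issues

Algorithm 1 needs neither $f$ nor $r$, but it enumerates $\binom nK$ sets. We do not claim that the threshold can be reached in polynomial time. The lower bound applies to all learners, including ALICE and MALICE.

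The theorem concerns one rare class. Part 1 remains true when further classes with arbitrary distributions are present, if success means finding any non-majority example. Its proof uses only that one tight group exists and that the majority forms none.

## 3 Consequences

### 3.1 Explicit thresholds

Table 1 evaluates $k^*$ using Lemma 1(a) and (c). We have $k^*\to\infty$ in every row. In the first two rows this follows from $k^*\ge\gamma/h$. In the last two it follows from $k^*\ge4\ell/(d\eta^2)$, a consequence of $\log(1+u)\ge u-u^2/2$.

| Regime | $k^*$, up to a factor $1+o(1)$ | Labels when $np\sim tk^*$, $t<1$ |
|---|---|---|
| $h=o(\ell)$, $\ d\log\ell=o(\ell)$ | $\ell/h$ | $p^{-(1-t)+o(1)}$ |
| $h=o(\ell)$, $\ \ell=O(d)$ | $\frac d{2h}\log\frac\ell h$ | $p^{-1+o(1)}$ |
| $h\sim a\ell$, $\ \ell=o(d)$ | $\frac{ud}{2\gamma}$, where $\frac{\log(1+u)}u=\frac a{1+a}$ | $\Theta(1/p)$ |
| $\ell=o(h)$, $\ h^2=o(d\ell)$ | $d\ell/h^2$ | $\Theta(1/p)$ |

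Table 1: The threshold, and the number of labels needed below it for success probability $1/2$. Here $\ell=\log(1/p)$ and $h=\log(1/c)\to\infty$. The last column assumes the conditions of part 2.

The first row is the behavior familiar from low-dimensional scan statistics. In the second row, the dimension is multiplied by at most $\log\log(1/p)$. In the last two rows $k^*=o(d)$, and a constant-factor change in the pool size moves the label cost from $\Theta(1/p)$ to $O(1)$.

### 3.2 How far the guarantee for ALICE can be improved

Write the Lipschitz constant of the majority as $e^{-L}/(rV(r))$. In the theorem of (He & Carbonell 2008), $\alpha>r$ and the overlap volume is at most $2^{-d}V(r)$. Their Condition 3 therefore requires $L\ge d\log4+2\ell$, and their Condition 4 then requires $n\ge2^{12d}p^{-8}$. The following corollary gives the smoothness that is actually needed.

**Corollary.** Let $p\to0$ and $np\to\infty$, with $np\le p^{-1/4}$ and $d/(np\ell)\to\infty$. Keep Assumption 1. Replace Assumption 2 by the requirement that $f$ have Lipschitz constant at most $e^{-L}/(rV(r))$, where
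$$L=\theta\sqrt{\frac{d\log(1/p)}{np}}$$
and $\theta>0$ is fixed.

- If $\theta>1$, then $\operatorname{Succ}(q)\ge1-\theta^{-2q}-o(1)$ for every fixed $q$.
- If $\theta<1$, then $\operatorname{Succ}(q)\le pq+o(1)$, uniformly in $q$.

**Proof.** The hypotheses give $\ell=o(L)$ and $L^2=o(d\ell)$. They also give $\log d=2\log L+O(\ell)=o(L)$. So any $\gamma\sim L$ falls in the last row of Table 1, with $np/k^*\to\theta^2$ and $\log k^*=o(\gamma)$, and eventually $k^*\le p^{-1/3}$.

Suppose $\theta>1$. In normalized units, a density with Lipschitz constant $e^{-L}$ that takes the value $F$ lies above a cone of mass $F^{d+1}e^{Ld}/(d+1)$. This mass is at most 1, so $f\le2e^{-Ld/(d+1)}$. Thus Assumption 2 holds with some $\gamma\sim L$, and part 1 applies.

Suppose $\theta<1$. Apply part 3 with $\gamma=L+\log d$. Its hard majority has normalized Lipschitz constant at most $de^{-\gamma}=e^{-L}$. ■

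The hard majority in this corollary is positive on the whole rare ball. By the third term of $g$ in Lemma 5, the pool also contains, with probability $1-o(1)$, an example outside $B(b,2r)$ and within $5r$ of a rare example. So Condition 1 of He and Carbonell holds with $\alpha=5r$, and their Condition 2 is vacuous. Keeping those two conditions therefore does not move the threshold.

## 4 Conclusion

We have located the pool size at which a ball-shaped rare class becomes discoverable against an unknown majority of bounded density. Under the growth conditions of the theorem, it is $(1+o(1))k^*/p$. Above it, a constant number of labels suffices. Below it, the cost is an explicit power of $1/p$. In the high-dimensional range of the corollary, the exponent of order $d$ in the smoothness condition for ALICE can be lowered to $\sqrt{d\log(1/p)/(np)}$ by a different learner, and no further.

Three questions remain open: the exact constant when $c$ is fixed, the label cost below the threshold when $k^*$ is larger than part 2 allows, and the threshold for polynomial-time learners.
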